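# TWO DIMENSIONAL SPARSE DECOMPOSITION: A SHORT UNIQUENESS PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The 2D Uniqueness Theorem of Ghaffari, Babaie-Zadeh and Jutten says that a solution of $X=ASB^T$ occupying fewer than $\mathrm{spark}(A)/2$ rows and $\mathrm{spark}(B)/2$ columns is the unique sparsest one. Their argument shows that no other solution meets these row and column bounds. We prove that statement in three sentences, using only the definition of spark. If "sparsest" means having the fewest nonzero entries among all solutions, the theorem is false, and we give an explicit counterexample. This stronger conclusion does hold under the additional condition $\|S\|_0+\mathrm{rank}(S)<\mathrm{spark}(A)+\mathrm{spark}(B)-2$, which is sharp when only the sparks of the dictionaries are known. It also holds for almost all coefficients on any support meeting the row and column bounds.

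***Index Terms***— Sparse Decomposition, Separable Dictionaries, Spark, Kronecker Product, Uniqueness.

## 1. INTRODUCTION

A sparse decomposition of a signal $x$ over a dictionary $\Phi$ is a solution of $\Phi s=x$ with a small number $\|s\|_0$ of nonzero entries. Its uniqueness is governed by $\mathrm{spark}(\Phi)$, the least value of $\|z\|_0$ over nonzero null vectors $z$ of $\Phi$. A solution with $\|s\|_0<\mathrm{spark}(\Phi)/2$ is sparser than every other solution [2, 3].

For two-dimensional (2D) signals with separable atoms $a_ib_j^T$, the system becomes

$$X=ASB^T, \tag{1}$$

where $A=[a_1,\dots,a_{m_1}]$ and $B=[b_1,\dots,b_{m_2}]$ are wide real matrices. Write $\alpha=\mathrm{spark}(A)$ and $\beta=\mathrm{spark}(B)$, and let $r(S)$ and $c(S)$ count the nonzero rows and columns of $S$. Theorem 2 of Ghaffari, Babaie-Zadeh and Jutten [1] asserts that a solution with

$$r(S)<\alpha/2,\qquad c(S)<\beta/2 \tag{2}$$

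is "the unique sparsest solution". This has two readings:

1. (Row and column uniqueness) No other solution satisfies (2).
2. ($\ell^0$ uniqueness) Every other solution $T$ has $\|T\|_0>\|S\|_0$.

The proof in [1] compares two solutions that both satisfy (2), so it establishes the first reading. We give a shorter proof of that reading with no added assumption. The second reading is the one suggested by the definition of sparsity in [1]. **We do not prove the second reading under (2) alone, because it is false.** We instead determine the condition that repairs it.

The proof in [1] moves the support into a corner, partitions both dictionaries and inverts two Gram matrices. Other work handles the two dictionaries one at a time. Jokar and Mehrmann [4, Theorem 3.1] do so to show that $\mathrm{spark}(A\otimes B)=\min(\alpha,\beta)$. Friedland, Li and Schonfeld [5, Theorem 3.1] recover $SB^T$ by columns and then $S$ by rows, under null space conditions. The same factorization gives restricted isometry bounds in [6, 7].

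Our proof also uses this factorization, and we claim no credit for it. The shortest earlier route we know is to adapt [5], applying the 1D uniqueness theorem at each of its two stages. Working with the difference of two solutions replaces both applications by a single case distinction. The gain over that adaptation is modest. Compared with [1], the auxiliary lemma, the partitions and the inverses all disappear.

Section 2 contains the short proof and Section 3 the counterexample. Section 4 gives the corrected $\ell^0$ statements.

## 2. UNIQUENESS

**Theorem 1 (Row and column uniqueness).** *Any two distinct solutions $S,T$ of (1) satisfy*

$$r(S)+r(T)\ge\alpha\qquad\text{or}\qquad c(S)+c(T)\ge\beta .$$

*In particular, at most one solution satisfies (2).*

*Proof.* Put $D=S-T\ne0$, so that $A(DB^T)=0$. If $DB^T$ has a nonzero column, that column is a null vector of $A$ supported on the nonzero rows of $D$, so $\alpha\le r(D)\le r(S)+r(T)$. Otherwise any nonzero row of $D$ is a null vector of $B$, so $\beta\le c(D)\le c(S)+c(T)$. $\square$

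The proof works over any field. It also gives a precise sense in which $S$ is the sparsest of *all* solutions. Define

$$\mu(S)=\max\{r(S)/\alpha,\ c(S)/\beta\}.$$

Condition (2) says that $\mu(S)<1/2$, and Theorem 1 gives $\mu(S)+\mu(T)\ge1$ for every other solution $T$. Hence a solution satisfying (2) is the unique minimizer of $\mu$.

## 3. FINDING A SPARSER SOLUTION

A diagonal matrix occupies many rows and columns with few entries, so it is a natural competitor to a dense block. Kalachev and Panteleev [8, Remark 2] use diagonal solutions of $ADB^T=0$ to show that certain products of codes, including Reed–Solomon codes, are not robustly testable. We take such a solution and spread one of its entries over a block.

The $n$-th finite difference annihilates polynomials of degree less than $n$. That is,

$$\sum_{t=0}^{n}(-1)^t\binom nt\,p(t)=0\qquad(\deg p<n). \tag{3}$$

**Theorem 2 (Counterexample).** *There is an $11\times19$ matrix $A=B$ of spark $9$, and a signal $X$, for which (1) has a solution $S$ satisfying (2) with $\|S\|_0=16$ and a solution $T$ with $\|T\|_0=15$.*

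*Proof.* Let $v_t=(1,t,\dots,t^7)^T$ for $0\le t\le15$. Any eight of these Vandermonde vectors are independent. With $\mathbf 1_k$ denoting the all-ones vector of length $k$, set

$$A=B=\begin{pmatrix}v_0&0_{8\times3}&v_1&\cdots&v_{15}\\-\mathbf 1_3&I_3&0&\cdots&0\end{pmatrix}.$$

The last three rows force the first four entries of a null vector to be equal. Deleting entries two to four from a nonzero null vector therefore leaves a nontrivial relation among $v_0,\dots,v_{15}$, which has at least nine terms. Any nine of the last fifteen columns are dependent. Thus the spark is $9$.

Put $\lambda_t=(-1)^{t+1}\binom{15}{t}$ and

$$S=\begin{pmatrix}\mathbf 1_4\mathbf 1_4^T&0\\0&0_{15\times15}\end{pmatrix},\qquad T=\begin{pmatrix}0_{4\times4}&0\\0&\mathrm{diag}(\lambda_1,\dots,\lambda_{15})\end{pmatrix}.$$

Then $r(S)=c(S)=4<9/2$. The first four columns of $A$ sum to $v_0$ padded with zeros. Hence $ASB^T$ and $ATB^T$ vanish outside their leading $8\times8$ blocks, which are $v_0v_0^T$ and $\sum_{t=1}^{15}\lambda_tv_tv_t^T$. The entries of $v_tv_t^T$ have degree at most $14$ in $t$, so these blocks agree by (3). $\square$

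## 4. CONDITIONS FOR $\ell^0$ UNIQUENESS

We divide the competing solutions according to how many rows and columns they occupy. The first lemma is the 1D theorem of [2, 3].

**Lemma 1.** *If $\Phi u=\Phi v$, $u\ne v$ and $\|u\|_0<\mathrm{spark}(\Phi)/2$, then $\|v\|_0>\|u\|_0$.*

*Proof.* We have $\|u\|_0+\|v\|_0\ge\|u-v\|_0\ge\mathrm{spark}(\Phi)>2\|u\|_0$. $\square$

**Lemma 2.** *Let $S\ne T$ solve (1), with $S$ satisfying (2). If $r(T)<\alpha$ or $c(T)<\beta$, then $\|T\|_0>\|S\|_0$.*

*Proof.* By transposition, we may assume $r(T)<\alpha$. The atoms $a_i$ indexed by the nonzero rows of $T$ are then independent. Choose a matrix $L$ sending each of them to the corresponding coordinate vector $e_i\in\mathbb R^{m_1}$, so that $LAT=T$. For $M=LAS$ we obtain

$$MB^T=LX=TB^T, \tag{4}$$

and consequently $A(M-S)B^T=0$.

The rows of $M$ and of $A(M-S)$ are supported on the nonzero columns of $S$, so each has fewer than $\beta/2$ nonzero entries. The rows of $A(M-S)$ are also null vectors of $B$, so they vanish:

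$$AM=AS. \tag{5}$$

Lemma 1, applied to the columns in (5), gives $\|S\|_0\le\|M\|_0$, with equality only if $S=M$. Applied to the rows in (4), it gives $\|M\|_0\le\|T\|_0$, with equality only if $M=T$. Since $S\ne T$, one of these inequalities is strict. $\square$

The remaining competitors are handled by Sylvester's inequality [9]: if $U$ and $V$ each have $k$ columns, then $\mathrm{rank}(UV^T)\ge\mathrm{rank}(U)+\mathrm{rank}(V)-k$. The estimate below is of the kind used to bound Kruskal ranks of Khatri–Rao products [10].

**Lemma 3.** *If $T$ solves (1) with $r(T)\ge\alpha$ and $c(T)\ge\beta$, then $\|T\|_0+\mathrm{rank}(X)\ge\alpha+\beta-2$.*

*Proof.* For each nonzero entry $t_{ij}$ of $T$, give $U$ the column $t_{ij}a_i$ and give $V$ the column $b_j$. Then $X=UV^T$, and both factors have $\|T\|_0$ columns. Any $\alpha-1$ columns of $A$ are independent, so $\mathrm{rank}(U)\ge\alpha-1$. Likewise $\mathrm{rank}(V)\ge\beta-1$. Sylvester's inequality gives the claim. $\square$

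**Theorem 3 (Corrected $\ell^0$ uniqueness).** *Suppose that a solution $S$ of (1) satisfies (2) and*

$$\|S\|_0+\mathrm{rank}(S)<\alpha+\beta-2. \tag{6}$$

*Then every other solution $T$ has $\|T\|_0>\|S\|_0$.*

*Proof.* Either Lemma 2 applies, or Lemma 3 and $\mathrm{rank}(X)\le\mathrm{rank}(S)$ give $\|T\|_0\ge\alpha+\beta-2-\mathrm{rank}(S)>\|S\|_0$. $\square$

The next theorem shows that every nonzero block satisfying (2) but violating (6) fails to be the unique $\ell^0$ minimizer for some dictionaries with the given sparks.

**Theorem 4 (Sharpness).** *Let $C$ be an $r\times c$ matrix of rank $\rho\ge1$. Let $\alpha>2r$ and $\beta>2c$ be integers, and put $k=\alpha+\beta-2-\rho$. There are wide matrices $A,B$ of sparks $\alpha,\beta$ such that*

$$A\begin{pmatrix}C&0\\0&0\end{pmatrix}B^T=A\begin{pmatrix}0&0\\0&-I_k\end{pmatrix}B^T. \tag{7}$$

*Proof.* Put $n=\alpha+\beta-3$. For $0\le t\le n$, let the columns of $V$ and $W$ be, respectively,

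$$(1,t,\dots,t^{\alpha-2})^T\qquad\text{and}\qquad(-1)^t\binom nt(1,t,\dots,t^{\beta-2})^T.$$

These matrices have sparks $\alpha$ and $\beta$, and $VW^T=0$ by (3). Split them after column $\rho$ as $V=[V_1,V_2]$ and $W=[W_1,W_2]$. The second blocks have $k$ columns, and $k\ge\max(\alpha,\beta)$ because $\alpha,\beta\ge2\rho+1\ge\rho+2$.

Write $C=PQ^T$, where $P$ and $Q$ have $\rho$ independent columns, and let $P^\dagger,Q^\dagger$ be left inverses. Choose $P_\perp$ and $Q_\perp$, with $r-\rho$ and $c-\rho$ rows (possibly none), whose null spaces are the ranges of $P$ and $Q$. For an invertible $\rho\times\rho$ matrix $G$, define

$$A_G=\begin{pmatrix}V_1G^{-1}P^\dagger&V_2\\P_\perp&0\end{pmatrix},\qquad B_G=\begin{pmatrix}W_1G^{T}Q^\dagger&W_2\\Q_\perp&0\end{pmatrix}.$$

Both are wide. With these dictionaries, the two sides of (7) are $V_1W_1^T$ and $-V_2W_2^T$ padded with zeros, so they agree. The last $k$ columns show that the sparks are at most $\alpha$ and $\beta$. It remains to choose $G$ so that both values are attained.

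A nonzero null vector of $A_G$ has the form $(PGy,z)$, where $(y,z)$ is a nonzero null vector of $V$. If $G^{-1}$ is a nonsingular $\rho\times\rho$ submatrix of $P$, then $y$ is a subvector of $PGy$, and so $\mathrm{spark}(A_G)=\alpha$. Similarly, the null vectors of $B_G$ have the form $(QG^{-T}y,z)$ with $(y,z)$ in the null space of $W$. Thus $\mathrm{spark}(B_G)=\beta$ if $G^T$ is a nonsingular $\rho\times\rho$ submatrix of $Q$.

Let $f(G)$ be the product of the Gram determinants of all sets of $\alpha-1$ columns of $A_G$. Define $g(G)$ in the same way from the sets of $\beta-1$ columns of $B_G$. These are rational functions of $G$, defined wherever $\det G\neq0$, and we have just shown that neither is identically zero. Hence some invertible $G$ has $f(G)g(G)\ne0$, and this $G$ gives both sparks. $\square$

**Corollary.** *Let $\alpha,\beta\ge3$, $r=\lfloor(\alpha-1)/2\rfloor$ and $c=\lfloor(\beta-1)/2\rfloor$. Condition (2) implies $\ell^0$ uniqueness for all dictionaries of sparks $\alpha,\beta$ if and only if*

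$$rc+\min(r,c)<\alpha+\beta-2.$$

*Proof.* If this inequality holds, then (2) implies (6). If it fails, apply Theorem 4 to an $r\times c$ matrix of full rank with no zero entry. The competing solution has $k\le rc$ nonzero entries. $\square$

For equal sparks $\alpha=\beta\ge3$, the second reading of [1, Theorem 2] is therefore valid exactly when $\alpha\in\{3,4,5,6,8\}$.

For fixed dictionaries, the failures are exceptional. We show this by the standard method of discarding finitely many proper subspaces, used for 1D recovery in [11, 12].

**Theorem 5 (Almost all coefficients).** *Fix $A$, $B$ and a nonempty set $\Omega\subseteq I\times J$, where $I$ is a set of fewer than $\alpha/2$ row indices and $J$ is a set of fewer than $\beta/2$ column indices. Among the matrices supported in $\Omega$, every $S$ outside a finite union of proper subspaces is the unique $\ell^0$ minimizer for $X=ASB^T$.*

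*Proof.* For a set $\Gamma$ of positions, let $E_\Gamma=\mathrm{span}\{a_ib_j^T:(i,j)\in\Gamma\}$. By Theorem 1, the map $S\mapsto ASB^T$ is injective on matrices supported in $\Omega$, so $\dim E_\Omega=|\Omega|$. For each $\Gamma$ with $E_\Omega\not\subseteq E_\Gamma$, discard the proper subspace of those $S$ with $ASB^T\in E_\Gamma$.

Take a remaining $S$, and let $T$ be a solution with support $\Gamma$ and $|\Gamma|\le\|S\|_0\le|\Omega|$. Then $E_\Omega\subseteq E_\Gamma$, and comparing dimensions gives equality. Since $\Omega$ is nonempty, $\alpha\ge|I|+2$ and $\beta\ge|J|+2$. In particular, no atom is zero.

For $(p,q)\in\Gamma$, the relation $a_pb_q^T\in E_\Omega$ now puts $a_p$ in the span of $\{a_i:i\in I\}$. Any $|I|+1$ columns of $A$ are independent, so $p\in I$. Likewise $q\in J$. Thus $T$ satisfies (2), and $T=S$ by Theorem 1. $\square$

## 5. CONCLUSION

The uniqueness established in [1] follows from asking whether $(S-T)B^T$ is zero. It concerns the numbers of occupied rows and columns, and does not in general extend to the number of nonzero entries. Under (2), that extension holds for almost all coefficients on each support, and for all coefficients obeying the sharp bound (6). Our counterexamples use specially constructed dictionaries, so they leave open how far (6) can be relaxed for independent random ones.
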